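\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\mathrm T}
\newcommand{\Op}{O_{\prec}}

\title{Learning Time Statistics of On-line Independent Component
Analysis with a Growing Number of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the joint law of the times at which on-line Hebbian
independent component analysis, and its natural gradient variant, learn
their sources from a random start when the data dimension $N$ is large.
The numbers $M$ of sources and $K$ of projections may grow like a small
power of $N$. The learning rate may follow any prescribed schedule within
a small power of $N$ of its critical scale. We assume sources with
bounded moments, and a smooth non-linearity which has zero Gaussian mean
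and creates no spurious fixed point for a single source. We prove that
the entire sequence of symmetry breaking events is a greedy matching of
the explosion times of $KM$ independent scalar diffusions. For equally
strong sources the learning times are then sums of independent
exponential variables, after a deterministic change of time. Learning all
$\min(K,M)$ of them takes $O(N^q)$ examples in total, where $q=2$ if
skewness is used and $q=3$ if kurtosis is used. Among the schedules
considered, this order is optimal when $|K-M|$ is bounded. When
$|K-M|\to\infty$ the optimal time is a constant multiple of
$N^q/\log^{q-1}|K-M|$, and we find the constant in closed form.
\end{abstract}

\section{Introduction}

An on-line algorithm for independent component analysis (ICA) has to find
non-Gaussian directions while seeing each example only once. In high
dimension a random initial projection is almost Gaussian, so most of the
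examples are spent before any source becomes visible. When several
sources are extracted in parallel, the projections also compete through
an orthogonality constraint. The cost of learning is the time at which
the last source is found, and to compute it one has to follow this
competition to its end.

\citet{BR03}, extending work of \citet{R02}, studied this problem for the
Hebbian rule of \citet{HO98} and for a natural gradient variant. They
fixed the number $M$ of sources and the number $K$ of projections, and
expanded the update around each sub-optimal fixed point for large data
dimension $N$. This led them to a diffusion in a polynomial potential, to
time-scales $N^2$ and $N^3$ for skewed and symmetric sources, and to an
Arrhenius estimate of the mean escape time. Their derivation is formal
and local. It does not control the passage from one fixed point to the
next, and it gives learning times only up to a prefactor.

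Parts of this picture have since been proved. \citet{WL17} obtained a
deterministic limit for one source on the time-scale $N$, and
\citet{GDD26} extended it to a fixed number of sources. Learning on that
time-scale needs an initial overlap of order one. From a random start,
\citet{LJ21} bounded the time to find one component. \citet{RBG25}, using
the theory of \citet{BGJ21}, located the threshold for one symmetric
source between the orders $N^3$ and $N^3\log^2N$. They also reached the
exponent two with a different, smoothed algorithm. Diffusion limits near
a fixed point were proved by \citet{LWL16}, \citet{BGJ22} and
\citet{Ra25}. The closest rigorous work on several directions concerns
other models. \citet{BGP24} showed for tensor PCA of fixed rank that the
spikes are recovered one after another, in an order given by a greedy
selection from the initial overlaps. \citet{RNWL25} found recovery times
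for a growing number of teacher neurons. Both papers take the learning
rate so small that noise does not affect the outcome, which excludes
stochastic trapping.

Here we solve the whole transient of the two ICA rules at the critical
scale of the learning rate. We allow $K,M\le N^\epsilon$, for an absolute
constant $\epsilon>0$, and time-dependent learning rates within a factor
$N^\epsilon$ of that scale. Theorem~\ref{main} attaches an independent
scalar diffusion to each pair of a projection and a source. A pair is
learned when its diffusion explodes, unless its projection or its source
has already been taken. The selection rule is that of \citet{BGP24}, with
explosion times in place of initial overlaps. The main step is to show
that learning a source leaves the remaining overlaps undisturbed, even on
their own scale $N^{-1/2}$.

For equally strong sources this gives the joint law of all learning times
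(Theorem~\ref{law}). It turns the Arrhenius estimate into a limit theorem
with an explicit prefactor, and corrects its exponent by a factor of two.
It also lets us optimise the schedule (Theorem~\ref{opt}). \citet{B26}
argued that one Hebbian neuron gains a logarithmic factor when it can
choose among many sources. We find that the gain for complete learning is
governed by the mismatch $|K-M|$, and we compute it exactly to leading
order.

The constant $\epsilon$ is small and we have not optimised it. We assume
bounded source moments, no spurious single-source fixed points, and a
non-linearity with zero Gaussian mean. Thus $y^3$ and $y^2-1$ are
covered, but the uncentred $y^2$ used by \citet{BR03} is not.

Sections~\ref{data} and~\ref{rules} set out the model and the algorithms.
Section~\ref{large} states the main theorem and reduces the dynamics to
the overlaps. Section~\ref{escape} studies one scalar diffusion, and
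Section~\ref{transient} proves the main theorem. Learning times are
derived in Section~\ref{times}, and Section~\ref{concl} concludes.

\section{Data Model}\label{data}

At each step the algorithm receives an independent copy of the sphered
vector
\[
 x=A_ss+A_nn,
\]
where $[A_s\ A_n]$ is an orthogonal $N\times N$ matrix and
$n\sim\mathcal N(0,I_{N-M})$ is independent of the sources
$s\in\mathbb R^M$. We set $q=2$ if sources are to be detected by their
skewness and $q=3$ if by their kurtosis.
\begin{itemize}
\item[(A1)] The sources are independent, with mean zero and variance one.
For each $p$, $\E|s_j|^p$ is bounded uniformly in $j$ and $N$. If $q=3$
then $\E s_j^3=0$.
\end{itemize}
The sources may have different distributions. We write $\kappa_j$ for the
cumulant of $s_j$ of order $q+1$. Angle brackets denote an average over a
standard Gaussian variable $\mu$.

\section{On-line Learning Rules}\label{rules}

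Let $W$ be the $N\times K$ de-mixing matrix. Put $y=W^\tr x$ and
$f_i=\sigma_i\phi(y_i)$, with fixed signs $\sigma_i$. The update at step
$t$ is
\begin{equation}\label{rule}
 \Delta W=\eta_t\,(xf^\tr-\theta Wfy^\tr)+\alpha W(I-W^\tr W),
\end{equation}
where $0<\alpha<1$ is fixed. Taking $\theta=0$ gives the Hebbian rule.
Taking $\theta=1$ gives the natural gradient rule of \citet{BR03}, which
is based on the gradient of \citet{A99}. Initially $W$ is uniform among
matrices with orthonormal columns. Define
\[
 \gamma_j(m)=\E[s_j\phi(u)-m\phi'(u)],\qquad
 u=ms_j+\sqrt{(1-m^2)_+}\,\mu .
\]
Our remaining assumptions are as follows.
\begin{itemize}
\item[(A2)] The function $\phi$ is smooth, it and its derivatives have
polynomial growth, and $\langle\phi\rangle=0$.
\item[(A3)] There is $c_0>0$ such that $|\gamma_j(m)|\ge c_0|m|^q$ for
all $j$ and $|m|\le1$.
\item[(A4)] $K,M\le N^\epsilon$, and $\eta_t=\nu_tN^{-(q+1)/2}$ for a
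deterministic sequence with $N^{-\epsilon}\le\nu_t\le N^\epsilon$.
\end{itemize}
With one source and one projection the mean gradient moves their overlap
$m$ at the rate $\pm(1-m^2)\gamma_j(m)$, so (A3) rules out spurious fixed
points. For $\phi=y^2-1$ with $q=2$, and for $\phi=y^3$ with $q=3$, we
have $\gamma_j(m)=\kappa_jm^q$, and (A3) only asks that
$|\kappa_j|\ge c_0$. The results depend on the model through
\[
 v=\langle\phi^2\rangle,\qquad
 g_{ij}=\sigma_i\kappa_j\langle\phi^{(q)}\rangle/q!\,.
\]

\section{Overlap Dynamics for Large Data Dimension}\label{large}

The overlaps are $R=W^\tr A_s$ and $Q=W^\tr W$. We measure time by
$\tau=t/N^q$ and write $\nu(\tau)=\nu_{\lfloor\tau N^q\rfloor}$. Consider
the $KM$ independent diffusions
\begin{equation}\label{sde}
 dX_{ij}=\left(\nu g_{ij}X_{ij}^q-\tfrac12v\nu^2X_{ij}\right)d\tau
 +\sqrt v\,\nu\,dB_{ij},\qquad X_{ij}(0)\sim\mathcal N(0,1),
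\end{equation}
and let $\zeta_{ij}\in(0,\infty]$ be their explosion times. The
\emph{greedy matching} selects the pair $(i,j)$ with the smallest finite
$\zeta_{ij}$, deletes row $i$ and column $j$, and repeats for as long as
possible.

\begin{theorem}\label{main}
There is an absolute constant $\epsilon>0$ with the following property.
Assume (A1)--(A4) and let $N$ be sufficiently large. Then either rule in
(\ref{rule}) can be coupled to the diffusions (\ref{sde}) so that, with
probability at least $1-N^{-\epsilon}$, the following hold for all
$(i,j)$ and all steps with $\tau\le N^\epsilon$.
\begin{enumerate}
\item If $(i,j)$ is in the greedy matching and
$\tau\ge\zeta_{ij}+N^{-1/300}$, then
$\bigl||R_{ij}|-1\bigr|\le N^{-0.48}$.
\item If $(i,j)$ is not in the greedy matching, or if
$\tau\le\zeta_{ij}-N^{-1/300}$, then $|R_{ij}|\le N^{-0.48}$.
\end{enumerate}
\end{theorem}

Neither $\theta$ nor $\alpha$ appears in (\ref{sde}). The two rules
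therefore have the same limiting description throughout the transient.

In the proofs we put
\[
 P=N^\epsilon,\qquad \bar\eta=N^{-(q+1)/2},\qquad
 \omega^2=\bar\eta N=N^{-(q-1)/2},\qquad \ell=N^{1/100},
\]
and $\theta_\pm=(1\pm\theta)/2$. We write $a\prec b$, or $a=\Op(b)$, if
$|a|\le P^kb$ for an absolute constant $k$ and all large $N$. Only
finitely many exponents $k$ occur, and $\epsilon$ is chosen last, small
enough for all of them. Positive constants $c,C$ depend only on $\alpha$
and the bounds in (A1)--(A3).

\subsection{The Mean Update}

Let $\E_t$ be the average over the current example. Define a diagonal
matrix $D$ and a $K\times M$ matrix $G$ by
\[
 D_{ii}=\sigma_i\E_t\phi'(y_i),\qquad G=\E_t[fs^\tr]-DR .
\]

\begin{lemma}\label{mean}
If $\|Q-I\|\le\frac12$, then $|G_{ij}|\le C|R_{ij}|^q$ and
\[
 |G_{ij}-\sigma_i\gamma_j(R_{ij})|
 \le C|R_{ij}|^q\Bigl(\|Q-I\|+\sum_{l\ne j}|R_{il}|^3\Bigr).
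\]
Also $\sigma_i\gamma_j(m)=g_{ij}m^q+O(|m|^{q+1})$, so that
$c_0\le|g_{ij}|\le C$.
\end{lemma}

\begin{proof}
Write $y_i=ms_j+Y$ with $m=R_{ij}$. The variable $Y$ is independent of
$s_j$, and its moments are bounded by Rosenthal's inequality. With
$\Psi(u)=\E_t\phi(u+Y)$ we have
\[
 \sigma_iG_{ij}=\mathcal L\Psi:=\E[s_j\Psi(ms_j)-m\Psi'(ms_j)].
\]
By (A1), $\mathcal L$ annihilates polynomials of degree below $q$ and
sends $u^q$ to $\kappa_jm^q$. Taylor's theorem gives
\[
 |\mathcal L\Psi|\le C|m|^q\sup_u|\Psi^{(q)}(u)|(1+|u|)^{-p}
\]
for any fixed $p$, which proves the first claim. Now replace the sources
in $Y$ by Gaussians one at a time, as in Lindeberg's method, and then
change the variance of $Y$ to $(1-m^2)_+$. In the weighted norm above,
with $p$ large, this changes $\Psi^{(q)}$ by at most
$C(\sum_{l\ne j}|R_{il}|^3+|Q_{ii}-1|)$. The second claim follows. One
more Taylor term gives the last.
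\end{proof}

\subsection{Elimination of the Fast Variables}

\citet{BR03} removed $Q$ by an adiabatic approximation. We justify this
step by following $R-\frac12(Q-I)R$, in whose increment $\alpha$ cancels
to leading order. Set
\begin{gather*}
 F=G-\theta_-GR^\tr R-\theta_+RG^\tr R,\qquad
 w_{ij}(\tau)=\sqrt v\int_0^\tau\nu\,dB_{ij},\\
 a_i=N^{-1/2}\vee\max_l|R_{il}|,\qquad
 b_j=N^{-1/2}\vee\max_k|R_{kj}| .
\end{gather*}

\begin{lemma}\label{elim}
There is a coupling under which, outside an event of probability
$\Op(N^{-1/10})$, the following hold up to time $\tau=2P$. We have
$\|Q-I\|\prec\bar\eta$, $\|\sqrt NR(0)-X(0)\|\prec N^{-1/2}$, and
\begin{equation}\label{step}
 \Delta R_{ij}=\eta_t\left[F_{ij}-\tfrac12v\eta_tNR_{ij}
 +\Op(\omega^2a_ib_j)\right]+\Xi_{ij}(t).
\end{equation}
The sum of $\Xi_{ij}$ over any $h$ consecutive steps is
$\Op(\bar\eta\sqrt h)$. If $a_i,b_j\le N^{-1/4}$ at all steps before time
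$\tau$, then
\begin{equation}\label{noise}
 \sqrt N\sum_{t<\lfloor\tau N^q\rfloor}\Xi_{ij}(t)-w_{ij}(\tau)
 \prec N^{-1/10}.
\end{equation}
\end{lemma}

\begin{proof}
Put $J=Q-I$ and stop the process if $\|J\|>\frac12$. Until then $y_i$,
$f_i$, $s_j$ and $|x|^2/N$ have bounded conditional moments of every
order. With probability $1-O(N^{-1})$ they are therefore $\Op(1)$ at all
steps. With $\Gamma=\alpha J+\theta\eta fy^\tr$, Equation~(\ref{rule})
gives
\begin{align*}
 \Delta R&=-\Gamma^\tr R+\eta fs^\tr,\\
 \Delta J&=-\Gamma-\Gamma^\tr+\eta(yf^\tr+fy^\tr)+\eta^2|x|^2ff^\tr
 +\Op\bigl((\|J\|+\bar\eta)^2\bigr).
\end{align*}
Hence $\|J+\Delta J\|\le|1-2\alpha|\,\|J\|+\Op(\bar\eta+\|J\|^2)$. Since
$J$ starts at zero, induction gives $\|J\|\prec\bar\eta$, and the process
is not stopped. Combining the two increments,
\begin{equation}\label{corr}
\begin{split}
 \Delta(R-\tfrac12JR)={}&\eta\,[fs^\tr-\theta_-fy^\tr R-\theta_+yf^\tr R]\\
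 &-\tfrac12\eta^2|x|^2ff^\tr R+\Op(\bar\eta^2).
\end{split}
\end{equation}
Gaussian integration by parts in $n$ gives $\E_t[fy^\tr]=DQ+GR^\tr$. The
square bracket therefore has conditional mean $F+\Op(\bar\eta)$.

Let $\Sigma=Q-RR^\tr$. The polar decomposition of $W^\tr A_n$ gives
$y=Rs+\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I_K)$ is independent of
$s$ and of the past. By the spectral theorem, the $i$th column of
$\Sigma^{1/2}-I$ is no longer than that of $\Sigma-I$, which is
$\Op(a_i)$. So in every $L^p$ norm $y_i$ is within $\Op(a_i)$ of $z_i$,
and for $k\ne i$, $y_k$ is within $\Op(a_i)$ of a variable independent of
$z_i$. Since $\langle\phi\rangle=0$ and $|x|^2/N=1+O(N^{-1/2})$ in $L^2$,
\[
 \E_t[|x|^2f_if_k]=N\bigl(v\delta_{ik}+\Op(a_i)\bigr).
\]
This yields (\ref{step}), where $\Xi$ collects the martingale differences
of the two main terms of (\ref{corr}), the telescoping term
$\frac12\Delta(JR)$, and errors $\Op(\bar\eta^2)$. The bound on sums of
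$\Xi$ follows from Burkholder's inequality with a high moment and a union
bound over intervals.

The $(i,j)$ martingale difference equals $\eta\sigma_i\phi(z_i)s_j$ up to
a martingale difference of $L^p$ norm $\Op(\bar\eta(a_i+b_j))$. Apply
Burkholder's inequality to the latter, stopped when $a_i$ or $b_j$
exceeds $N^{-1/4}$. The first term of (\ref{noise}) is then within
$\Op(N^{-1/4})$ of
\[
 \sum_{t<\lfloor\tau N^q\rfloor}\nu_tN^{-q/2}\sigma_i\phi(z_i(t))s_j(t).
\]
As vectors in $\mathbb R^{KM}$, these summands are independent of each
other and of $W(0)$. They have covariance $v\nu_t^2N^{-q}I$, and their
third absolute moments sum to $\Op(N^{-1})$.

We use Yurinskii's coupling \citep[Chapter 10]{P02}. If $V_t$ are
independent centred vectors in $\mathbb R^p$ and
$\beta=p\delta^{-3}\sum\E|V_t|^3$, then $\sum V_t$ can be coupled to a
centred Gaussian vector with the same covariance so that their distance
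exceeds $3\delta$ with probability at most $C\beta(1+|\log\beta|/p)$.
Apply this independently to blocks of $\lceil N^{q-1/5}\rceil$ steps,
with $\delta=N^{-3/10}$, and fill in $w$ by Gaussian bridges. There are
$\Op(N^{1/5})$ blocks, so the total error and the total failure
probability are both $\Op(N^{-1/10})$. By the same moment bounds as
above, both processes oscillate by $\Op(N^{-1/10})$ within each block.
This proves (\ref{noise}).

Finally write $W(0)=Z(Z^\tr Z)^{-1/2}$ with $Z$ a standard Gaussian
matrix, and take $X(0)=Z^\tr A_s$. With probability $1-O(N^{-1})$ we have
$\|Z^\tr Z/N-I\|\prec N^{-1/2}$ and $\|X(0)\|\prec1$, which gives the
claim about $R(0)$.
\end{proof}

\section{Escape from the Trapping State}\label{escape}

We now study one of the diffusions (\ref{sde}) and drop its indices.
After explosion $X$ keeps the value $+\infty$ or $-\infty$.

\subsection{Explosion Times}

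We need to know that explosions are fast, that they rarely coincide, and
that they are stable under small changes of drift. On $[0,2P]$ write
$B(\tau)$ as $\chi\tau/\sqrt{2P}$ plus an independent Brownian bridge,
with $\chi$ standard Gaussian. Let $X^\pm$ be the solutions obtained on
replacing $\chi$ by $\chi\pm N^{-1/20}$. They have an additional drift of
magnitude at least $cP^{-3/2}N^{-1/20}$, and $X^-\le X\le X^+$.

\begin{lemma}\label{expl}
Let $P$ be large and $P^{-1}\le\nu\le P$.
\begin{enumerate}
\item[(a)] Let $w$ be any continuous noise path with
$|X(0)|+\sup_{[0,2P]}|w|\le P^2$. If $|X|$ first reaches $P^3$ at a time
$\tau_0\le2P-1$, then for $\tau_0\le\tau<\zeta$ we have
$gX(\tau)^{q+1}>0$ and
\[
 cP^{-1}|X(\tau)|^{1-q}\le\zeta-\tau\le CP|X(\tau)|^{1-q}.
\]
\item[(b)] For $\tau\le2P-2$ and $h\le P^{-8}$,
\[
 \Pr(\tau<\zeta\le\tau+h)\le P^{O(1)}h^{1/4}+Ce^{-cP}.
\]
\item[(c)] Outside an event of probability $\Op(N^{-1/25})$, at each
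multiple of $1/\ell$ in $[0,2P]$ the values $X^-,X,X^+$ are all finite,
all $+\infty$ or all $-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $Y=X-w$. When $|Y|\ge P^3/2$ we have $X=(1+o(1))Y$ and
$\dot Y=(1+o(1))\nu gY^q$. So $|Y|$ can pass this level only on a side
where $gY^{q+1}>0$, and it then increases. Integrating the equation for
$|Y|^{1-q}$ gives the claim.

(b) The hypothesis of (a) fails with probability at most $Ce^{-cP}$.
Suppose it holds and $\tau<\zeta\le\tau+h$. By (a),
$\zeta-\tau_0\ge cP^{-7}>h$, so $\tau_0<\tau$ and
$|X(\tau)|\ge c(Ph)^{-1/2}$. Condition on $X(0)$ and the bridge. The
derivative $Z=\partial X/\partial\chi$ solves
\[
 \dot Z=(q\nu gX^{q-1}-\tfrac12v\nu^2)Z+\nu\sqrt{v/(2P)},\qquad Z(0)=0 .
\]
Before $\tau_0$, both $\dot Y$ and the coefficient of $Z$ are bounded by
$P^{O(1)}$. Hence $\tau_0\ge P^{-O(1)}$ and $Z(\tau_0)\ge P^{-O(1)}$.
After $\tau_0$, $\log Z$ grows at least $q-o(1)\ge\frac32$ times as fast
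as $\log|Y|$. Therefore $Z(\tau)\ge P^{-O(1)}|X(\tau)|^{3/2}$. The map
$\chi\mapsto X(\tau)$ is strictly increasing where it is finite. By a
change of variables, the values of $\chi$ in question have Lebesgue
measure at most
\[
 P^{O(1)}\int_{|x|\ge c(Ph)^{-1/2}}|x|^{-3/2}\,dx\le P^{O(1)}h^{1/4}.
\]

(c) The laws of $X^-$ and $X^+$ are within $N^{-1/20}$ in total
variation. The events $\{X^-(\tau)=+\infty\}$ and $\{X^+(\tau)=+\infty\}$
are nested, so their difference has probability at most $N^{-1/20}$. The
same holds for $-\infty$. Sum over the $\Op(\ell)$ times.
\end{proof}

For a fixed schedule, letting $h\to0$ and then $P\to\infty$ in (b) shows
that $\zeta$ has no finite atoms. The greedy matching is thus almost
surely well defined.

\subsection{Large Constant Learning Rate}

For the rest of this section let $g>0$. In the time
$\vartheta=\frac12v\int\nu^2d\tau$, and with a new Brownian motion,
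Equation~(\ref{sde}) becomes
\begin{equation}\label{ou}
 dX=(bX^q-X)\,d\vartheta+\sqrt2\,dB,\qquad b=\frac{2g}{v\nu}.
\end{equation}
For constant $\nu$ this is diffusion in the potential
$U(x)=x^2/2-bx^{q+1}/(q+1)$, which has a barrier at $x_*=b^{-1/(q-1)}$.
The barrier height and the rate of \citet{K40}, in the time $\tau$, are
\begin{equation}\label{kr}
 H=\frac{q-1}{2(q+1)}\Bigl(\frac{v\nu}{2g}\Bigr)^{2/(q-1)},\qquad
 \lambda=\frac{(q-1)^{3/2}}{4\pi}\,v\nu^2e^{-H}.
\end{equation}
The next fact is classical, and we include the short argument.

\begin{lemma}\label{kramers}
For constant $\nu$, $\zeta$ is almost surely finite. As $\nu\to\infty$,
$\lambda\zeta$ converges in law to a standard exponential variable.
\end{lemma}

\begin{proof}
By Kac's moment formula, the $k$th moment of the explosion time of
(\ref{ou}) from $x$ is $k!\,\mathcal G^k1(x)$. For $q=2$,
\[
 \mathcal Gu(x)=\int_x^\infty e^{U(y)}\int_{-\infty}^ye^{-U(z)}u(z)\,dz\,dy ,
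\]
and for $q=3$ the lower limits are $|x|$ and $0$. The function
$\mathcal G1$ is bounded because $1/|U'|$ is integrable at infinity. By
Laplace's method, $\sup\mathcal G1$ is asymptotic to
$2\pi(q-1)^{-3/2}e^H$, and so is $\mathcal G1(x)$ uniformly on
$|x|\le x_*/2$. The region $|z|>x_*/2$ contributes $o(e^H)$. By
induction, $\mathcal G^k1$ is asymptotic to the $k$th power of this
quantity in the same two senses. Average over $X(0)$ and apply the method
of moments.
\end{proof}

\subsection{Optimal Learning Rate Schedules}

We next ask how likely an early explosion can be made. Put
\begin{equation}\label{cq}
 c_2=\frac{\pi^2}{32},\qquad c_3=\frac{8\pi^3}{2187\sqrt3},\qquad
 \mathcal A(\tau)=\Bigl(\frac{c_qv}{g^2\tau}\Bigr)^{1/(q-1)} .
\end{equation}

\begin{lemma}\label{ld}
As $\tau\to0$, $\Pr(\zeta\le\tau)\le e^{-(1-o(1))\mathcal A(\tau)}$
uniformly over deterministic schedules that are bounded away from zero
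and infinity. For fixed $\beta>0$ and small $\tau$ there is a schedule,
with $\nu$ of order $\tau^{-1/2}$, for which
$\Pr(\zeta\le\tau)\ge e^{-(1+\beta)\mathcal A(\tau)}$.
\end{lemma}

\begin{proof}
Use the form (\ref{ou}), and integrate over the interval of $\vartheta$
that corresponds to $[0,\tau]$. For every schedule,
$\mathcal I:=\int b^2d\vartheta=2g^2\tau/v$. For $a>0$ define
\[
 \psi(u)=\int_0^u\frac{x\,dx}{1+(x/a)^{2q}},\qquad
 \psi(\pm\infty)=\rho_qa^2,\qquad \rho_q=\frac{\pi}{2q\sin(\pi/q)} .
\]
The constants in (\ref{cq}) satisfy $c_q=2(q-1)^{q-1}(\rho_q/q)^q$, and
so
\begin{equation}\label{dual}
 \max_a\bigl(\rho_qa^2-\tfrac14a^{2q}\mathcal I\bigr)
 =(2c_q/\mathcal I)^{1/(q-1)}=\mathcal A(\tau).
\end{equation}

Let $V$ be the stationary Ornstein--Uhlenbeck process obtained by setting
$b=0$ in (\ref{ou}), with the same noise and initial value. By Markov's
inequality it lies with probability at least $\frac12$ in the set of
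paths $z$ with $\int b^2z^{2q}\le30\mathcal I$. The Gaussian
isoperimetric inequality \citep{Bo75} says that a set of probability at
least $\frac12$, enlarged by the Cameron--Martin ball of radius
$\sqrt{2A}$, has probability at least $1-e^{-A}$. With that probability,
therefore, $V=z+k$ with $z$ as above and
\[
 \tfrac12k(0)^2+\tfrac14\int(\dot k+k)^2\le A .
\]
The path $u=X-z$ starts at $k(0)$ and solves
$\dot u=-u+b(u+z)^q+\dot k+k$. Use the bound
$|u+z|^q\le(1+\beta)|u|^q+C_\beta|z|^q$ and the identity
$u\psi'=(\psi')^2(1+(u/a)^{2q})$. Completing two squares gives
\[
 \frac{d\psi(u)}{d\vartheta}\le\tfrac14(1+\beta)^2a^{2q}b^2
 +\tfrac14\bigl(|\dot k+k|+C_\beta b|z|^q\bigr)^2 .
\]
Since $\psi(u)\le u^2/2$, integration yields
\[
 \psi(u)\le\tfrac14(1+\beta)^2a^{2q}\mathcal I
 +\bigl(\sqrt A+C'_\beta\sqrt{\mathcal I}\bigr)^2 .
\]
Take $A=(1+\beta)^{-3}\mathcal A(\tau)$. By (\ref{dual}), for small
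$\tau$ we can choose $a$ so that the right side is less than
$\psi(\pm\infty)$, which excludes explosion. Letting $\beta\to0$ proves
the upper bound.

For the lower bound choose $a$ with $(1-1/q)\rho_qa^2=1$. Let
$u_*=u_0e^\vartheta$ run from a small value $u_0$ to a large value $u_1$,
and set
\begin{equation}\label{sched}
 b=A^{-(q-1)/2}\,\tilde b,\qquad
 \tilde b=\frac{2u_*^{q+1}}{a^{2q}+u_*^{2q}} .
\end{equation}
Then hold $\tilde b$ constant for one more unit of time. The process
$u=X/\sqrt A$ starts from $\mathcal N(0,1/A)$ and solves
$du=(\tilde bu^q-u)d\vartheta+\sqrt{2/A}\,dB$. By the large deviation
lower bound for small noise \citep{FW98}, as $A\to\infty$ it stays in any
fixed tube around $u_*$ with probability at least
$e^{-(\mathcal S+o(1))A}$, where
\[
 \mathcal S=\frac{u_0^2}2+\frac14\int(\dot u_*+u_*-\tilde bu_*^q)^2
 =\frac{u_0^2}2+\int_{u_0}^{u_1}\frac{x\,dx}{(1+(x/a)^{2q})^2}.
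\]
As $\tilde bu_1^{q-1}$ is close to $2$, the noiseless equation started
near $u_1$ explodes after a time close to $(\log2)/(q-1)<1$. The
diffusion then explodes during the last unit of time with probability
tending to one. As $u_0\to0$ and $u_1\to\infty$,
\[
 \mathcal S\to(1-1/q)\rho_qa^2=1,\qquad
 \int\tilde b^2\to4\rho_qa^{2-2q}/q=2c_q .
\]
Fix $u_0$ small enough and $u_1$ large enough, and determine $A$ by
$A^{1-q}\int\tilde b^2=\mathcal I$. This proves the lower bound.
\end{proof}

Since $\nu=2g/(vb)$, the schedule (\ref{sched}) first lowers the learning
rate and then raises it again.

\section{Transient Dynamics with Many Sources}\label{transient}

We now prove Theorem~\ref{main}. Work on the event where
Lemma~\ref{elim} and Lemma~\ref{expl}(c) hold, where the hypothesis of
Lemma~\ref{expl}(a) holds for every $X_{ij}$ and $X^\pm_{ij}$, and where
any two explosion times below $P+2$ differ by at least $\ell^{-1/3}$. By
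independence and Lemma~\ref{expl}(b), its complement has probability
$\Op(\ell^{-1/12})\le N^{-\epsilon}$. The rest of the argument is
deterministic. Put
\[
 \varrho=\ell/\sqrt N,\qquad \delta=\ell^{-2/5},\qquad
 t_*=\lceil P^2/\bar\eta\rceil,\qquad r=\sqrt NR,
\]
and note that $\omega^2=(\varrho/\ell)^{q-1}$ and $t_*\ll\delta N^q$.

We mark entries of $R$ as learning proceeds. An entry is \emph{free}
while its row and column contain no mark, and a free entry is
\emph{marked} when its modulus reaches $\varrho$. Ties, which will not
occur, may be broken arbitrarily. The \emph{ascent} of a marked entry
lasts until its modulus reaches $0.95$. From $t_*$ steps after that it is
\emph{settled}.

Label rows and columns retrospectively so that the marks are
$(1,1),(2,2),\dots$ in order. Once $(k,k)$ is marked, write $m_k=R_{kk}$,
$h_k=G_{kk}$ and $\xi_k=m_kh_k$. For an unmarked index set all three to
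zero. For a free entry define the error $e_{ij}$ by
\begin{equation}\label{err}
 r_{ij}(\tau)=X_{ij}(0)+\int_0^\tau
 \bigl(\nu g_{ij}r_{ij}^q-\tfrac12v\nu^2r_{ij}\bigr)
 +w_{ij}(\tau)+e_{ij}(\tau).
\end{equation}

We prove the following by induction over the steps with $\tau\le P$.
\begin{itemize}
\item[(H1)] Every unmarked entry of $R$ has modulus at most $2\varrho$.
\item[(H2)] Every marked entry keeps its sign and has
$|m_k|\ge\varrho/2$. Over its ascent $\sum\eta_t|h_k|\le20$, and after
its ascent $|m_k|\ge0.9$.
\item[(H3)] $|e_{ij}|\le N^{-1/11}$ up to the step at which $(i,j)$
ceases to be free.
\end{itemize}
These hold initially. One step changes $R$ by $\Op(\bar\eta)$ and
$e_{ij}$ by $\Op(N^{-1/10})$. It therefore suffices to assume them up to
a given step and to improve the constants up to that step. Part~1 fixes
the order of the marks, and Parts~2--4 treat the different categories of
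entry.

\paragraph{1. The order of the marks.}
By (H1) and (H3), $r_{ij}-e_{ij}$ solves (\ref{sde}) with an additional
drift $\Op(\ell^2N^{-1/11})$. This is smaller than the additional drift
of $X_{ij}^\pm$. By comparison of scalar equations,
\[
 X^-_{ij}\le r_{ij}-e_{ij}\le X^+_{ij}
\]
while the entry is free. Lemma~\ref{expl}(a) and (c) now give two facts.
A free entry has $|r_{ij}|\le2\sqrt\ell$ for $\tau\le\zeta_{ij}-\delta$,
because $P\ell^{-1/2}\ll\delta$. It cannot still be free at
$\zeta_{ij}+\delta$, because by then both bounds have exploded in the
same direction.

The explosion times are separated by $\ell^{-1/3}\gg\delta$. Each mark is
therefore placed on the free entry with the smallest explosion time, and
within $\delta$ of that time. At that moment all other free entries have
$|r_{ij}|\le2\sqrt\ell$, and no further mark is placed for a time
$\delta$. In particular the marks follow the greedy matching.

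The comparison and Lemma~\ref{expl}(a) also give $g_{kk}m_k^{q+1}>0$. By
Lemma~\ref{mean}, (A3), (H1) and (H2), $h_k$ has the sign of $m_k$ and
\begin{equation}\label{sign}
 c|m_k|^q\le|h_k|\le C|m_k|^q .
\end{equation}
Thus $\xi_k\ge0$ always, and $\xi_k\ge c$ after the ascent.

\paragraph{2. A row and column after the ascent.}
Let the ascent of $k$ be over, and let $i>k$. By (H1), any term of $F$
which contains an unmarked entry of $G$, or two unmarked entries of $R$,
is $O(\varrho^2)$. Hence
\begin{align*}
 F_{ik}&=-(\xi_i+\theta_+\xi_k)R_{ik}-\theta_-h_im_kR_{ki}+\Op(\varrho^2),\\
 F_{ki}&=-(\xi_k+\theta_+\xi_i)R_{ki}-\theta_-h_km_iR_{ik}+\Op(\varrho^2),\\
 F_{kk}&=h_k(1-m_k^2)+\Op(\varrho^2).
\end{align*}
So (\ref{step}) is a forced linear recursion for $u=(R_{ik},R_{ki})$. If
only one of these entries exists, then $i$ is never marked and the cross
term is absent. We have $\theta_-\le\frac12\le\theta_+$ and
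$\theta_-|h_km_i|\le0.6\,\xi_k$. Likewise
$\theta_-|h_im_k|\le0.6\,\xi_i$, except during the ascent of $i$. In the
maximum norm, the matrix of the recursion is therefore bounded by
$1-c\eta_t$, with an extra $\eta_t|h_i|$ during that ascent. By (H2),
products of these matrices are bounded by $e^{20}\exp(-c\sum\eta_t)$.

Over at most $t_*$ steps we have $\sum\eta_t\prec1$, and the partial sums
of $\Xi$ are $\Op(\omega N^{-1/2})$. Subtracting these sums from $u$
turns them into a forcing of the same size. For $0\le t-t'\le t_*$, with
$t'$ after the ascent of $k$, we obtain
\begin{equation}\label{relax}
 |u(t)|\le Ce^{-c\sum\eta}\,|u(t')|+
 \begin{cases}
 \Op(\omega^2+\varrho^2)&\text{always},\\
 \Op(\ell\omega\varrho)&\text{if $i$ is unmarked at step $t$}.
 \end{cases}
\end{equation}
The second case uses $a_i,b_i\le2\varrho$ in (\ref{step}), and
$\varrho\le\ell\omega$.

The first bound also holds for $1-|m_k|$, with $C=1$, since this quantity
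is damped at the rate $|h_k|(1+|m_k|)\ge c$. Over exactly $t_*$ steps
$\sum\eta_t\ge P$. Once $k$ is settled, the first term of (\ref{relax})
can therefore be dropped, and
\begin{equation}\label{settled}
 1-|m_k|\prec\omega^2+\varrho^2 .
\end{equation}
It also follows that $|m_k|\ge0.94$ at all steps after the ascent.

\paragraph{3. A row and column during the ascent.}
Consider the ascent of $n$, within a time $\delta$ of its mark. Suppose,
by induction on $n$, that the earlier marks are settled. For $i,j>n$,
expanding $F$ with (H1) and $|G_{kl}|\le C|R_{kl}|^q$ gives
\begin{align*}
 F_{nn}&=h_n(1-m_n^2)+\mathcal E_{nn},\\
 F_{nj}&=G_{nj}-\xi_nR_{nj}+\mathcal E_{nj},\\
 F_{in}&=(1-\theta_-m_n^2)G_{in}-\theta_+\xi_nR_{in}+\mathcal E_{in},
\end{align*}
where for each of these index pairs $(i',j')$,
\[
 \mathcal E_{i'j'}\prec\varrho^{q+1}+|h_n|\varrho^2
 +\sum_{k<n}|R_{i'k}R_{kj'}|\prec\varrho^q/\ell+|h_n|\varrho^2 .
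\]
The last step uses (\ref{relax}) and
$(\omega^2+\varrho^2)^2\prec N^{-q/2}=(\varrho/\ell)^q$.

For the entry $(n,n)$, the other drift terms in (\ref{step}) are
$\Op(\omega^2|m_n|)$. By (\ref{sign}) and (H2), they and
$\mathcal E_{nn}$ are $o(|h_n|)$. All partial sums of $\Xi$ are
$\Op(N^{-1/2})=o(\varrho)$. Let $\tilde m$ be $|m_n|$ with the partial
sums since the mark removed. Then $\tilde m=(1+o(1))|m_n|$ and
\[
 \Delta\tilde m\ge0.09\,\eta_t|h_n|\ge c\eta_t\tilde m^q .
\]
Over the ascent it follows that
\[
 |m_n|\ge0.9\varrho,\qquad \sum\eta_t|h_n|\le12,\qquad
 \sum\eta_t\le C\varrho^{1-q}.
\]
The ascent thus takes $\Op(\ell^{1-q}N^q)$ steps, and $n$ is settled
within a time $\delta$ of its mark. This completes the induction on $n$.
Together with Part~2 it improves (H2).

The entries $R_{in}$ and $R_{nj}$ start the ascent with modulus at most
$2\sqrt{\ell/N}$. Their terms in $\xi_n$ are damping terms. While such an
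entry is at most $3\sqrt{\ell/N}$, the rest of its bracket in
(\ref{step}) is $\Op(\varrho^q/\ell+|h_n|\varrho^2)$. By the last display
this moves it by $\Op(N^{-1/2})$ in total. The noise does the same, as we
see by subtracting its partial sums and using $\sum\eta_t\xi_n\le12$.
These entries therefore stay below $3\sqrt{\ell/N}$ throughout the
ascent. Afterwards (\ref{relax}) keeps them below $\varrho$. Free entries
are below $\varrho$ by definition, so (H1) is improved.

\paragraph{4. Free entries.}
For a free entry, Lemma~\ref{mean} and (H1) give
\[
 F_{ij}=g_{ij}R_{ij}^q
 +\Op\Bigl(\varrho^{q+1}+\sum_k|h_kR_{ik}R_{kj}|\Bigr).
\]
By (\ref{relax}), a settled mark contributes
$\Op(\ell^2\omega^2\varrho^2)$ to the sum. This also bounds the term
$\Op(\omega^2a_ib_j)$ in (\ref{step}). A mark that is not yet settled
contributes $O(|h_k|\varrho^2)$, and $\sum\eta_t|h_k|\prec1$ over the
steps concerned. Now sum (\ref{step}), using (\ref{noise}) and
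$\sqrt N\sum\eta_t\prec N^{q/2}$. We find
\[
 e_{ij}\prec N^{-1/10}
 +N^{q/2}(\varrho^{q+1}+\ell^2\omega^2\varrho^2)+\sqrt N\varrho^2
 \prec N^{-1/10}+\ell^4N^{-1/2}.
\]
This improves (H3) and closes the induction.

\medskip
Unmarked entries are at most $2\varrho\le N^{-0.48}$. Each pair of the
greedy matching is marked within $\delta$ of its explosion time, and
satisfies (\ref{settled}) after a further time $\delta$. No other pair is
marked. Since $2\delta\le N^{-1/300}$, Theorem~\ref{main} follows. \qed

\section{Learning Times}\label{times}

Suppose now that all $g_{ij}$ equal a fixed number $g>0$. This is the
case when the sources share the cumulant $\kappa_j$ and the signs
$\sigma_i$ are chosen accordingly. Let $t_n$ be the first step at which
$n$ entries of $R$ exceed $0.9$ in modulus. Put
\[
 n_0=\min(K,M),\qquad d=|K-M|,\qquad
 \Lambda(\tau)=-\log\Pr(\zeta>\tau).
\]
The function $\Lambda$ depends on the schedule, but not on $K$ or $M$. We
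write $\Lambda^{-1}$ for its generalised inverse.

\begin{theorem}\label{law}
Assume (A1)--(A4) and $g_{ij}=g>0$, and let $N$ be large. Either rule can
be coupled to independent standard exponential variables $E_k$ so that,
with probability at least $1-N^{-\epsilon}$, for all $n\le n_0$,
\begin{equation}\label{exact}
\begin{gathered}
 \Bigl|\frac{t_n}{N^q}\wedge N^\epsilon
 -\Lambda^{-1}(S_n)\wedge N^\epsilon\Bigr|\le2N^{-1/300},\\
 S_n=\sum_{k=0}^{n-1}\frac{E_k}{(K-k)(M-k)} .
\end{gathered}
\end{equation}
In particular, for a fixed constant $\nu$ the total time $t_{n_0}$ is
$O(N^q)$ in probability, uniformly in $K$ and $M$.

Suppose further that $d$ is fixed and $n_0\to n_\infty\le\infty$, and put
$S=\sum_{k=1}^{n_\infty}E_k/(k(k+d))$.
\begin{enumerate}
\item For a fixed constant $\nu$, $t_{n_0}/N^q$ converges in law to
$\Lambda^{-1}(S)$.
\item If $\nu$ is constant in time, $\nu\to\infty$ and
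$H\le\frac\epsilon2\log N$, then $\lambda t_{n_0}/N^q$ converges in law
to $S$. Here $H$ and $\lambda$ are given by (\ref{kr}).
\end{enumerate}
\end{theorem}

\begin{proof}
We may write $\zeta_{ij}=\Lambda^{-1}(E'_{ij})$ with independent standard
exponential variables $E'_{ij}$, and run the greedy matching on these.
After $k$ selections, $(K-k)(M-k)$ entries remain. By lack of memory,
their excesses over the last selected value are again independent
standard exponentials. The selected values therefore have the joint law
of $(S_n)$, and Theorem~\ref{main} gives (\ref{exact}).

Reversing the order of summation, $S_{n_0}$ has the law of
$\sum_{k=1}^{n_0}E_k/(k(k+d))$, whose mean is at most $\pi^2/6$. By
Lemma~\ref{kramers}, $\Lambda^{-1}$ is finite for constant $\nu$. This
proves the $O(N^q)$ bound and the first limit. The same lemma gives
$\lambda\Lambda^{-1}(x)\to x$ locally uniformly as $\nu\to\infty$. Since
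$\lambda\to0$ and $\lambda N^\epsilon\to\infty$, the second limit
follows.
\end{proof}

For $K=M$ the mean of $S$ is $\sum k^{-2}$. This confirms the dependence
on $M$ predicted by \citet{BR03}, and (\ref{exact}) shows that the same
sum governs every schedule in (A4), whether or not the barrier is high.
The exponents in (\ref{kr}) are
\[
 H=\frac{3v\nu}{4|\kappa\langle\phi'''\rangle|}\quad(q=3),\qquad
 H=\frac16\Bigl(\frac{v\nu}{\kappa\langle\phi''\rangle}\Bigr)^2
 \quad(q=2).
\]
They are twice those in the preprint of that paper. In its notation the
Arrhenius factor should be $2\Delta U/D$.

Finally we optimise the schedule. Put $L_n=-\log\E S_n$.

\begin{theorem}\label{opt}
Assume (A1)--(A3), $K,M\le N^\epsilon$ and $g_{ij}=g>0$. Let
$n=n(N)\le n_0$ satisfy $L_n\to\infty$, and put
\[
 T_n=\frac{c_qv}{g^2}\,\frac{N^q}{L_n^{q-1}},
\]
with $c_q$ as in (\ref{cq}). Fix $0<\beta<1$. For either rule,
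$\Pr(t_n\le(1-\beta)T_n)\to0$ uniformly over the schedules in (A4), and
some such schedule has $\Pr(t_n\le(1+\beta)T_n)\to1$. In particular, if
$d\to\infty$ the optimal total learning time is
\[
 (1+o(1))\,\frac{c_qv}{g^2}\,\frac{N^q}{\log^{q-1}|K-M|}.
\]
If $d$ is bounded, then under any schedules in (A4) the probability of
learning $n_0$ sources in $o(N^q)$ steps tends to zero.
\end{theorem}

\begin{proof}
The ratio $S_n/\E S_n$ is a convex combination of standard exponential
variables. Jensen's inequality gives $\E\exp(-S_n/(x\E S_n))\le x$, and
so by Markov's inequality
\begin{equation}\label{tight}
 \Pr(S_n\le x\E S_n)\le ex,\qquad \Pr(S_n\ge\E S_n/x)\le x .
\end{equation}
We have $L_n\le\log(KM)\le2\epsilon\log N$, so the error in (\ref{exact})
is $o(T_n/N^q)$. Also $\mathcal A(T_n/N^q)=L_n$.

By Lemma~\ref{ld}, at $\tau=(1-\beta/2)T_n/N^q$ we have
$\Lambda(\tau)e^{L_n}\to0$ uniformly over schedules. At
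$\tau=(1+\beta/2)T_n/N^q$, a schedule of the form (\ref{sched}) has
$\Lambda(\tau)e^{L_n}\to\infty$. Its values are of order
$L_n^{(q-1)/2}$, and we continue it by $\nu=1$, so it satisfies (A4).
Rounding it to the steps of the algorithm changes $\tilde b$ uniformly by
$o(1)$, which does not affect the large deviation bound. Both claims
about $t_n$ now follow from (\ref{exact}) and (\ref{tight}).

We always have $\E S_{n_0}\ge1/(d+1)$, and for $d\ge1$ we have
$\E S_{n_0}\le(1+\log d)/d$. Hence $L_{n_0}\sim\log d$ when
$d\to\infty$. When $d$ is bounded, use (\ref{tight}) and the fact, from
Lemma~\ref{ld}, that $\Lambda(\tau)\to0$ as $\tau\to0$ uniformly over
schedules.
\end{proof}

For example, $\phi=y^2-1$ has $v=2$ and $g=|\kappa|$. When $d\to\infty$,
its optimal total time is asymptotic to
$\pi^2N^2/(16\kappa^2\log|K-M|)$.

\section{Conclusion}\label{concl}

Under (A1)--(A4), the transient of on-line Hebbian ICA and of its natural
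gradient variant reduces to independent scalar diffusions. The
orthogonality constraint acts only by removing a row and a column
whenever a source is learned. For equally strong sources this gives the
joint law of all learning times. Their total is $O(N^q)$ even when there
are $N^\epsilon$ sources. The schedules considered can improve on this
order exactly when the number of spare projections, or of spare sources,
tends to infinity.

Two cases are left open. If $\langle\phi\rangle\ne0$, the noise in
projections $i$ and $k$ has a covariance proportional to
$\sigma_i\sigma_k\langle\phi\rangle^2$, and the diffusions in a column
are no longer independent. If $K$ and $M$ are both comparable to $N$, our
bounds on the interaction terms in $F$ are no longer small, and a
different argument is needed.

\end{document}
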